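\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\Phib}{\mathbf{\Phi}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ncb}{\bar{\mathcal{N}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ed}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
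\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sharp thresholds for sampling random sparse graph signals\\ via local aggregations in any basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized local aggregations sample a signal on a graph with $n$ nodes through Gaussian combinations of its values over neighborhoods. The existing guarantee for an unknown support depends on the coherence of the sparsity basis and loses logarithmic factors, so it does not tell how many measurements locality costs. We study this question for signals whose coefficients in an arbitrary real orthonormal basis have random signs and are nonzero independently, with probabilities between $1/n$ and $1/2$. We assign an explicit load to each measurement. If every node is spread over polylogarithmically many measurements, weighted $\ell_1$ minimization succeeds with high probability when all loads are below $1-\eps$, and fails when all are above $1+\eps$. When the coefficients are equally likely to be nonzero, the loads do not depend on the basis, and aggregations with equal loads have the Donoho--Tanner phase transition of a dense Gaussian matrix. In this case, for dominating sampling sets whose nodes each take $\Omega(\eps^{-2}\log^2 n)$ measurements, a Hall condition is necessary and sufficient, up to a factor $1\pm\eps$, for local measurements to allow $\ell_1$ recovery in every basis. On every graph, $1+O(\eps)$ times the dense number of measurements, plus $O(\eps^{-2}\log^2 n)$ per dominating node, is enough.
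\end{abstract}

\section{Introduction}
\label{sec:intro}

A signal carried by a network is often sparse in a basis derived from the network, such as the graph Fourier transform (GFT) \cite{shuman}. Compressed sensing (CS) with a dense Gaussian matrix acquires such a signal without knowing the support or the basis. The number of measurements needed by $\ell_1$ minimization is then known exactly and is given by the Donoho--Tanner curve \cite{DT,stojnic,ALMT}. However, each measurement involves the whole network. Valsesia, Fracastoro and Magli \cite{VFM} proposed to restrict each Gaussian measurement to the neighborhood of one node. They proved the restricted isometry property (RIP) of order $k$ when each node enters at least a constant times $\mu^2k\log^2k\log^2n$ measurements, where $\mu\le1$ is a coherence between the graph and the basis. If neighborhoods have at most $d$ nodes, this takes $m\gtrsim(\mu^2n/d)\,k\log^2k\log^2n$ measurements, and the factor $\mu^2n/d$ can be as large as $n/d$. Their experiments with randomly drawn supports display phase transitions, which this bound does not locate.

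This paper locates the transition for signals with independent random support and signs. Each node has a \emph{demand}, which it shares among the measurements that it enters, and each measurement can absorb one unit of demand. We prove that recovery succeeds if no measurement is overloaded and fails if all are, provided that each node is spread over polylogarithmically many measurements (Theorem~\ref{thm:main}). The graph and the basis are arbitrary and deterministic, and neighborhoods may overlap in any way. The total demand is the threshold of dense CS. If all coefficients are equally likely to be nonzero, all nodes have the same demand in every basis, so that coherence plays no role. For this prior, and for sampling nodes that each take logarithmically many measurements, the sampling sets that work in every basis are characterized by a Hall condition (Theorem~\ref{thm:hall}). Its necessity holds for all local weights, Gaussian or not. Finally, on any graph the cost of locality is additive, and at most polylogarithmic per dominating node (Theorem~\ref{thm:count}). Unlike the RIP, these guarantees concern typical signals, a restriction that cannot be avoided.

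Section~\ref{sec:bkg} collects background and earlier work. Section~\ref{sec:method} defines the measurements and their loads. Section~\ref{sec:theory} states and proves the results, Section~\ref{sec:examples} applies them to some families of graphs, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
Vectors and matrices are real and written in bold. The index $i$ runs over measurements, $j$ over nodes and $s$ over basis vectors. We write $\Phib_{|\J}$ for the columns of $\Phib$ in the set $\J$, $\|\Mb\|$ for the spectral norm, and $t_+=\max(t,0)$. Logarithms are natural.

\section{Background}
\label{sec:bkg}

\subsection{Graph signal processing}
Consider a directed or undirected graph with node set $\V$, $|\V|=n$. The neighborhood $\Ncb_r$ consists of the node $r$ and its in-neighbors. A set $\D\subseteq\V$ is dominating if the neighborhoods of its nodes cover $\V$, and $\gamma$ denotes the least size of such a set. Aggregations over $p$ hops are obtained by passing to the $p$-th power of the graph. A graph signal is a vector $\xb\in\RR^n$. Given an orthogonal matrix $\Ub$, for example an eigenvector matrix of the Laplacian of an undirected graph, we write $\hat\xb=\Ub^T\xb$, and likewise for other vectors in $\RR^n$.

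\subsection{Compressed sensing}
For $\rho\in(0,1/2]$ and $H\sim N(0,1)$, the Donoho--Tanner function is
\begin{equation}
\label{eq:psi}
\psi(\rho)=\min_{\lambda\ge0}\ \rho(1+\lambda^2)+(1-\rho)\,\Ed(|H|-\lambda)_+^2\ \le 1 .
\end{equation}
With a dense Gaussian matrix, $\ell_1$ minimization recovers a fixed $\rho n$-sparse signal from slightly more than $n\psi(\rho)$ measurements, and fails with slightly fewer \cite{DT,stojnic,ALMT}. Let $\lambda=\lambda(\rho)$ be the minimizer in \eqref{eq:psi} and $Y=(|H|-\lambda)_+$. Stationarity and integration by parts give
\begin{equation}
\label{eq:stat}
\rho\lambda=(1-\rho)\Ed Y,\qquad \Ed Y^{p+1}+\lambda\Ed Y^p=p\,\Ed Y^{p-1}\quad(p\ge2).
\end{equation}
We will also use
\begin{equation}
\label{eq:kappa}
1+\lambda^2\le\psi(\rho)/\rho\le\min\{20\lambda^2,\ 2\log(e/\rho)\}.
\end{equation}
The lower bound is immediate. By \eqref{eq:stat} with $p=2$ we have $(1-\rho)\Ed Y^2\le2\rho$, so $\psi/\rho\le3+\lambda^2$. Moreover, $\lambda\ge\Ed Y\ge\sqrt{2/\pi}-\lambda$, so $\lambda^2\ge1/(2\pi)$ and $3+\lambda^2\le20\lambda^2$. For the last bound, evaluate \eqref{eq:psi} at $\sqrt{2\log(1/\rho)}$ and use $\Ed(|H|-t)_+^2\le e^{-t^2/2}$.

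\subsection{Related work}
Puy et al.\ \cite{puy} sample nodes at random according to their leverage scores, which requires the support. Marques et al.\ \cite{marques} observe repeated graph shifts at a node, which allows an unknown support but leads to Vandermonde systems. The analysis of \cite{VFM} extends the RIP for block-diagonal matrices of Eftekhari et al.\ \cite{eftekhari}, later refined in \cite{chun}. Related bounds cover random sparsity patterns \cite{BDN} and randomly drawn blocks of measurements, with random signs or supports \cite{ABB,ruetz}. These sparse recovery bounds depend on coherence parameters and hold up to constants and logarithms.

Sharp thresholds are known for matrices with independent entries of equal variance \cite{BLM,OT}. Dudeja, Sen and Lu \cite{DSL} prove universality of regularized regression when the powers of the Gram matrix have off-diagonal entries of order $n^{-1/2+o(1)}$, which fails for small neighborhoods and a localized basis. A recent criterion \cite{proj} yields the Gaussian threshold for, among others, randomly masked unions of bases with uniformly small entries. The closest results are those of Monajemi and Donoho \cite{MD}, on the transition of block-diagonal matrices and its finite-size shift, and of Donoho, Javanmard and Montanari \cite{DJM}, on message passing for band-diagonal matrices with a fixed number of blocks. In both, sparsity is in the identity basis, so the signal model respects the blocks.

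Our proof follows the Gaussian comparison method of Gordon \cite{gordon}, with the soft-thresholding certificate of \cite{stojnic} and the two-sided use of the comparison from \cite{TOH}. Dhifallah and Lu \cite{DL} and Akhtiamov et al.\ \cite{AGVH} extend the comparison to $B$ independent blocks. The theorem of \cite{AGVH} loses a factor $2^B$ in probability, while on a graph every row may be a block of its own. Lemma~\ref{lem:comp} below allows arbitrary variances and loses a factor $2$. Its auxiliary process resembles the one used by van Handel \cite{vH} to bound spectral norms. The tail bounds adapt the decoupling proof of the Hanson--Wright inequality \cite{RV} to sparse vectors.

\section{Randomized local aggregations}
\label{sec:method}

\subsection{Measurements}
A sampling set is a list $r_1,\dots,r_m$ of nodes, with repetitions allowed. We assume $m\le n$ throughout. A matrix $\Phib\in\RR^{m\times n}$ is \emph{local} for this list if its $i$-th row vanishes outside $\Ncb_{r_i}$. Let $g_j$ be the number of indices $i$ with $j\in\Ncb_{r_i}$.

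\begin{definition}
A profile is an array $v_{ij}\ge0$ with $v_{ij}=0$ for $j\notin\Ncb_{r_i}$ and $\sum_iv_{ij}=1$ for all $j$. Its multiplicity is $g=1/\max_{i,j}v_{ij}$. Its repetition number $q$ is the least number of times that one of its rows occurs in the array.
\end{definition}

Note that $1\le q\le g\le m$. Given a profile, $\Phib$ has independent entries $\varphi_{ij}\sim N(0,v_{ij})$. The scheme of \cite{VFM} is the \emph{standard profile}, $v_{ij}=1/g_j$ for $j\in\Ncb_{r_i}$, for which $g=\min_jg_j$.

\subsection{Signal model and reconstruction}
The signs $\theta_s=\operatorname{sign}\hat x_s$ are independent of each other and of $\Phib$, with
\[
\PP[\theta_s=1]=\PP[\theta_s=-1]=\rho_s/2,\qquad 0<\rho_s\le1/2 .
\]
The nonzero magnitudes are arbitrary. Put $\lambda_s=\lambda(\rho_s)$ and $\psi_s=\psi(\rho_s)$. From $\yb=\Phib\xb+\eb$, with $\|\eb\|_2\le\sigma$, we compute
\begin{equation}
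\label{eq:bp}
\xb^*\in\arg\min_{\xb'}\ \sum_s\lambda_s|\hat x'_s|\quad\text{s.t.}\quad\|\Phib\xb'-\yb\|_2\le\sigma .
\end{equation}
Weighting the norm according to a prior is standard \cite{KXAH,DJRV}. The prior is \emph{flat} if all $\rho_s$ equal some $\rho$. Then we write $\psi=\psi(\rho)$, and \eqref{eq:bp} is ordinary $\ell_1$ minimization. This is the Bernoulli version of the random model in the experiments of \cite{VFM}.

\begin{definition}
The demand of node $j$ and the load of measurement $i$ are
\[
\delta_j=\sum_sU_{js}^2\,\psi_s,\qquad \ell_i=\sum_jv_{ij}\,\delta_j .
\]
We write $\delta(\J)=\sum_{j\in\J}\delta_j$ and $m_0=\sum_s\psi_s=\delta(\V)=\sum_i\ell_i$.
\end{definition}

For a flat prior, $\delta_j=\psi$ and $m_0=n\psi$ in every basis. From now on we fix an accuracy $\eps\in(0,1)$ and a failure probability $\beta\in(0,1)$, and set
\begin{equation}
\label{eq:g0}
\kappa=\max_s\frac{\psi_s}{\rho_s},\qquad T=\log\frac{20n^2}{\beta},\qquad g_0=2^{17}\eps^{-2}\kappa T .
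\end{equation}
The constant is not optimized. By \eqref{eq:kappa}, $\kappa\le2\log(e/\min_s\rho_s)$. Thus $g_0=O(\eps^{-2}\log^2n)$ when $\beta$ and all $\rho_s$ are at least $1/n$.

\subsection{Selection of the sampling set}
\label{sec:design}
The aim is to keep all loads below one, and the following design does so on any graph. Take a dominating set $\D$ and partition $\V$ into cells $\V_r$, $r\in\D$, with $r\in\V_r\subseteq\Ncb_r$. Let node $r$ take
\[
m_r=\bigl\lceil\max\{g_0,\ \delta(\V_r)/(1-\eps)\}\bigr\rceil
\]
measurements, each with variances $1/m_r$ on $\V_r$ and zero elsewhere. Every node outside $\D$ transmits its value once. For a flat prior, the design does not use the basis.

When the sampling set is given and the prior is flat, the relevant quantity is the following.

\begin{definition}
For $\J\subseteq\V$, let $\Gamma(\J)=\{i:\Ncb_{r_i}\cap\J\ne\emptyset\}$. The Hall ratio of the sampling set is $\alpha=\min_{\J\ne\emptyset}|\Gamma(\J)|/|\J|$.
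\end{definition}

\section{Theoretical analysis}
\label{sec:theory}
We first establish the phase transition for a given profile. We then use it to characterize the good sampling sets and to bound their least size.

\subsection{Phase transition}

\begin{theorem}
\label{thm:main}
Fix a graph, an orthogonal matrix $\Ub$, a prior and a profile as in Section~\ref{sec:method}.
\begin{enumerate}
\item[(a)] Suppose $g\ge g_0$ and $\ell_i\le1-\eps$ for all $i$. With probability at least $1-\beta$, for all $\sigma\ge0$ and $\|\eb\|_2\le\sigma$, every solution of \eqref{eq:bp} satisfies
\[
\sum_j\sqrt{\delta_j}\,|x^*_j-x_j|\le\frac{16\sqrt m}{\eps}\,\sigma,\qquad
\|\xb^*-\xb\|_2\le\frac{16}{\eps}\sqrt{\frac mg}\,\sigma .
\]
In particular, recovery is exact for $\sigma=0$.
\item[(b)] Suppose $gq\ge g_0^2$ and $\ell_i\ge1+\eps$ for all $i$. With probability at least $1-\beta$, the signal $\xb$ is not a solution of \eqref{eq:bp} with $\sigma=0$.
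\end{enumerate}
\end{theorem}

The condition on $gq$ holds if $g\ge g_0^2$, or if $q\ge g_0$. When the loads are equal, they equal $m_0/m$, and the transition occurs at $m=m_0$ whatever the graph.

The proof needs four lemmas. The first is a special case of Gordon's inequality.

\begin{lemma}[Theorem 1.1 in \cite{gordon}]
\label{lem:gordon}
Let $(X_{ab})$ and $(Y_{ab})$ be finite centered Gaussian arrays with $\Ed X_{ab}X_{a'b'}\ge\Ed Y_{ab}Y_{a'b'}$ for all indices, and with equality whenever $a=a'$. Then, for all real numbers $t_{ab}$,
\[
\PP\Bigl[\min_a\max_b\,(X_{ab}-t_{ab})<0\Bigr]\le\PP\Bigl[\min_a\max_b\,(Y_{ab}-t_{ab})<0\Bigr].
\]
\end{lemma}

In what follows, $\hb\in\RR^n$ and $\wb\in\RR^m$ are standard Gaussian vectors, independent of each other and of the signal, and
\[
a_j(\ub)=\Bigl(\sum_iv_{ij}u_i^2\Bigr)^{1/2},\qquad b_i(\db)=\Bigl(\sum_jv_{ij}d_j^2\Bigr)^{1/2}.
\]
The next lemma needs no normalization of the variances, so it also applies to $\Phib^T$.

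\begin{lemma}
\label{lem:comp}
Let $\Phib$ have independent $N(0,v_{ij})$ entries, with arbitrary $v_{ij}\ge0$. Let $\mathcal X\subset\RR^n$ and $\mathcal U\subset\RR^m$ be nonempty compact sets, and let $\phi:\mathcal X\to\RR$ be continuous. Suppose $a_j(\ub)\le\omega_j$ for all $\ub\in\mathcal U$ and all $j$. Then
\[
\PP\Bigl[\min_{\db\in\mathcal X}\max_{\ub\in\mathcal U}\ \ip{\ub}{\Phib\db}-\phi(\db)\le0\Bigr]
\le2\,\PP\Bigl[\min_{\db\in\mathcal X}\max_{\ub\in\mathcal U}\ \sum_iw_iu_ib_i(\db)+\sum_j\omega_jh_jd_j-\phi(\db)\le0\Bigr].
\]
\end{lemma}
\begin{proof}
Let $\|\db\|_\omega^2=\sum_j\omega_j^2d_j^2$, let $\zeta\sim N(0,1)$ be independent of $\Phib$, and put
\[
X(\db,\ub)=\ip{\ub}{\Phib\db}+\zeta\|\db\|_\omega,\qquad Y(\db,\ub)=\sum_iw_iu_ib_i(\db)+\sum_j\omega_jh_jd_j .
\]
Fix $\db,\db'$. For any positive semidefinite inner product, the defect in the Cauchy--Schwarz inequality is
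\[
\|\db\|\|\db'\|-\ip{\db}{\db'}=\inf_{t>0}\tfrac12\|t\db-\db'/t\|^2\ge0 .
\]
Call it $D_\omega$ for the seminorm $\|\cdot\|_\omega$, and $D_i$ for $b_i$. Computing covariances,
\[
\Ed X(\db,\ub)X(\db',\ub')-\Ed Y(\db,\ub)Y(\db',\ub')=D_\omega-\sum_iu_iu_i'D_i .
\]
This vanishes if $\db=\db'$. In general, $\sum_iv_{ij}|u_iu_i'|\le a_j(\ub)a_j(\ub')\le\omega_j^2$, so for every $t>0$
\[
\sum_iu_iu_i'D_i\le\tfrac12\sum_j(td_j-d_j'/t)^2\sum_iv_{ij}|u_iu_i'|\le\tfrac12\|t\db-\db'/t\|_\omega^2 .
\]
Taking the infimum over $t$ shows that the difference of covariances is nonnegative. Lemma~\ref{lem:gordon} therefore applies on finite nets of $\mathcal X$ and $\mathcal U$.

Let $V_X$ and $V_Y$ be the min-max values of $X-\phi$ and $Y-\phi$. By uniform continuity, they are the limits of the values on finer and finer nets. Hence $\PP[V_X<t]\le\PP[V_Y\le t]$ for all $t$, and letting $t\downarrow0$ gives $\PP[V_X\le0]\le\PP[V_Y\le0]$. Finally, the event on the left of the statement, together with the independent event $\zeta\le0$, implies $V_X\le0$.
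\end{proof}

The third lemma bounds quadratic forms in sparse random vectors, with the exact leading constant.

\begin{lemma}
\label{lem:quad}
Let $\bm\xi$ have independent symmetric entries with $\Ed\xi_s^{2p}\le(2p-1)!!\,\nu_sK^{p-1}$ for all integers $p\ge1$, where $0\le\nu_s\le K$. Let $\Mb\succeq0$ and $0<\eta\le1$. If $t\ge0$ and $tK\|\Mb\|\le\eta/6$, then
\[
\Ed\exp(t\,\bm\xi^T\Mb\bm\xi)\le\exp\Bigl((1+\eta)\,t\sum_s\nu_sM_{ss}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\Bb$ be diagonal with independent Bernoulli$(\nu_s/K)$ entries, and let $\hb,\hb'$ be standard Gaussian vectors, all independent. The even moments of $\sqrt KB_{ss}h_s$ are exactly the assumed bounds, so its moment generating function dominates that of $\xi_s$. Since
\[
\exp(t\,\bm\xi^T\Mb\bm\xi)=\Ed_{\hb'}\exp\bigl(\sqrt{2t}\,\ip{\Mb^{1/2}\hb'}{\bm\xi}\bigr),
\]
replacing $\bm\xi$ by $\sqrt K\Bb\hb$ can only increase the expectation. Put $c=tK\|\Mb\|$ and $t_s=tKM_{ss}/(1-2c)$. Integrating over $\hb$ and then over $\Bb$ gives the bound
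\[
\Ed\det(\Ib-2tK\Bb\Mb\Bb)^{-1/2}\le\Ed\exp\Bigl(\sum_st_sB_{ss}\Bigr)\le\exp\Bigl(\sum_s\frac{\nu_s}{K}(e^{t_s}-1)\Bigr),
\]
where we used $-\frac12\log(1-2y)\le y/(1-2c)$ for $0\le y\le c$. To finish, note that $e^{t_s}-1\le t_s/(1-t_s)\le tKM_{ss}/(1-3c)$ and $1/(1-3c)\le1+\eta$.
\end{proof}

We now introduce the vectors at which the auxiliary problems will be tested. Set
\[
\eta=\eps/16,\qquad K=2\kappa\ge2,\qquad\text{so that}\qquad g_0=256KT/\eta^2 .
\]
The directional derivative of the objective of \eqref{eq:bp} at $\xb$, and its descent cone, are
\[
F(\db)=\sum_{s:\theta_s\ne0}\lambda_s\theta_s\hat d_s+\sum_{s:\theta_s=0}\lambda_s|\hat d_s|,\qquad\C=\{\db:F(\db)\le0\}.
\]
The vector $\hat\hb=\Ub^T\hb$ is standard Gaussian. Define $\zb^0$ and $\zb^1$ by
\[
\hat z^0_s=\begin{cases}\hat h_s-\lambda_s\theta_s,&\theta_s\ne0,\\ \operatorname{sign}(\hat h_s)(|\hat h_s|-\lambda_s)_+,&\theta_s=0,\end{cases}
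\qquad\hat z^1_s=\hat z^0_s-\eta\sqrt{\psi_s/\rho_s}\,\theta_s .
\]
The probabilities in the next lemma are over both $\hb$ and $\bm\theta$.

\begin{lemma}
\label{lem:test}
Suppose $g\ge g_0$.
\begin{enumerate}
\item[(i)] For $\zb\in\{\zb^0,\zb^1\}$ and each $i$, $\ \PP[b_i(\zb)^2>(1+\eta)^3\ell_i+\eta]\le e^{-T}$.
\item[(ii)] For $\J\subseteq\V$ and $y>0$, $\ \PP[\sum_{j\in\J}h_jz^1_j<(1-\eta)\delta(\J)-64Ky/\eta]\le e^{-y}$.
\item[(iii)] $\PP[F(\zb^1)\ge0]\le\exp(-\eta^2m_0/(200K))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For either choice of $\zb$, the pairs $(\hat h_s,\hat z_s)$ are independent and symmetric. We have $\Ed(\hat z_s^0)^2=\psi_s$, so the triangle inequality gives
\[
\nu_s:=\Ed\hat z_s^2\le(1+\eta)^2\psi_s\le2\psi_s .
\]
On the support, $\hat z_s=\hat h_s-\lambda_s'\theta_s$, where $\lambda'_s\ge\lambda_s$ and, by \eqref{eq:kappa}, $1+\lambda_s'^2\le(1+\eta)^2\kappa\le K$. Replacing the random sign by a Gaussian variable shows that the $2p$-th moment there is at most $(2p-1)!!\,(1+\lambda_s'^2)^p$. Off the support, \eqref{eq:stat} gives $\Ed Y^{2p}\le(2p-1)!!\,\Ed Y^2$. Hence $\hat\zb$ satisfies the hypothesis of Lemma~\ref{lem:quad}.

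(i) We have $b_i(\zb)^2=\hat\zb^T\Mb\hat\zb$ with $\Mb=\Ub^T\operatorname{diag}(v_{i1},\dots,v_{in})\Ub$. This matrix satisfies $\|\Mb\|\le1/g$ and $\sum_s\psi_sM_{ss}=\ell_i$. Apply Lemma~\ref{lem:quad} with $t=\eta g/(6K)$ and Markov's inequality, noting that $t\eta\ge T$.

(ii) Let $\zb=\zb^1$, and let $\Pb$ be the orthogonal projection $\Ub^T\operatorname{diag}(\mathbf 1_\J)\Ub$. Then $\sum_s\psi_sP_{ss}=\delta(\J)$. The sum of interest is $\hat\hb^T\Pb\hat\zb=S_1+S_2$, where $S_1$ collects the diagonal terms and $S_2$ the others. Put $t=\eta/(64K)$.

The product $W_s=\hat h_s\hat z_s$ is at least $-\lambda_s'^2/4\ge-K/4$. By \eqref{eq:stat},
\[
\Ed W_s=\rho_s+(1-\rho_s)(\Ed Y^2+\lambda_s\Ed Y)=\psi_s .
\]
Since $|\hat h_s|\le|\hat z_s|+\lambda'_s$, we also have $\Ed W_s^2\le2\Ed\hat z_s^4+2K\nu_s\le16K\psi_s$. From $e^{u}\le1+u+u^2$ for $u\le1$, and $0\le P_{ss}\le1$, we get
\[
\Ed e^{-2tS_1}\le\exp\bigl((-2t+64Kt^2)\delta(\J)\bigr).
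\]

Let $\mathcal I$ be a uniformly random set of indices, and let $\Bb$ keep the entries of $\Pb$ with row in $\mathcal I$ and column outside $\mathcal I$, the others being set to zero. Then $S_2=4\Ed_{\mathcal I}\,\hat\hb^T\Bb\hat\zb$. Given $\mathcal I$, the entries of $\hat\hb$ in $\mathcal I$ are independent of $\Bb\hat\zb$. Moreover, $\|\Bb\|\le1$ and $(\Bb^T\Bb)_{ss}\le P_{ss}$. Jensen's inequality, Gaussian integration, and Lemma~\ref{lem:quad} with its parameter $\eta$ equal to $1$ give
\[
\Ed e^{-2tS_2}\le\Ed\exp(32t^2\|\Bb\hat\zb\|_2^2)\le\exp(128t^2\delta(\J))\le\exp(64Kt^2\delta(\J)).
\]
By the Cauchy--Schwarz inequality, $\Ed e^{-t(S_1+S_2)}\le\exp(-t(1-\eta)\delta(\J))$. Markov's inequality gives (ii).

(iii) Write $F(\zb^1)=\sum_s\lambda_sF_s$, with independent terms and $|F_s|=|\hat z_s^1|$. By \eqref{eq:stat} and \eqref{eq:kappa},
\[
\lambda_s\Ed F_s=-\eta\lambda_s\sqrt{\rho_s\psi_s}\le-\eta\psi_s/5 .
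\]
The moment bounds give $\Ed\cosh(u\hat z^1_s)-1\le(\nu_s/K)(e^{Ku^2/2}-1)\le\nu_su^2$ for $Ku^2\le2$. Take $t=\eta/(20K)$, and use $e^u\le1+u+2(\cosh u-1)$ and $\lambda_s^2\le K/2$. This yields
\[
\Ed e^{tF(\zb^1)}\le\exp\bigl((-t\eta/5+2Kt^2)m_0\bigr)=\exp(-\eta^2m_0/(200K)).\qedhere
\]
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts $g\ge g_0$, because $q\le g$. For weights $c_i\ge0$, Lemma~1 of \cite{LM} states that
\[
\PP\Bigl[\Bigl|\sum_ic_i(w_i^2-1)\Bigr|\ge2\|\mathbf c\|_2\sqrt T+2\|\mathbf c\|_\infty T\Bigr]\le2e^{-T}.
\]
We apply it with $c_i=v_{ij}$ and with $c_i=1/m$. In each case $\|\mathbf c\|_2^2\le\|\mathbf c\|_\infty\le1/g_0$. So, except with probability $2(n+1)e^{-T}$,
\begin{equation}
\label{eq:w}
|a_j(\wb)^2-1|\le\eta\ \text{ for all }j,\qquad\|\wb\|_2^2\le(1+\eta)m .
\end{equation}
Below, Lemma~\ref{lem:comp} is applied conditionally on $\bm\theta$, and its conclusion is then averaged over $\bm\theta$.

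\emph{Part (a).} Define a norm and a compact set by
\[
\|\db\|_*=\max\{\ip{\db'}{\db}:b_i(\db')\le1\ \forall i\},\qquad
\mathcal U=\{\ub:a_j(\ub)\le1\ \forall j,\ \|\ub\|_2\le\sqrt m\}.
\]
Assume \eqref{eq:w}, and that the bound of Lemma~\ref{lem:test}(i) holds for $\zb^0$ and all $i$. Then $b_i(\zb^0)^2\le(1+\eta)^3(1-\eps)+\eta\le1-\eps/2$, so $b_i(\zb^0)\le1-\eps/4$. The definition of $\zb^0$ gives $\ip{\hb-\zb^0}{\db}\le F(\db)$ for all $\db$. Hence
\[
\ip{\hb}{\db}\le\ip{\zb^0}{\db}\le(1-\eps/4)\|\db\|_*\qquad(\db\in\C).
\]
On the other hand, if $b_i(\db')\le1$ for all $i$, then
\[
\sum_iw_i^2b_i(\db)\ge\sum_iw_i^2\sum_jv_{ij}|d_jd_j'|=\sum_ja_j(\wb)^2|d_jd_j'|\ge(1-\eta)\ip{\db'}{\db}.
\]
The vector $\ub=\wb/\sqrt{1+\eta}$ lies in $\mathcal U$, and $(1-\eta)/\sqrt{1+\eta}>1-\eps/8$. Therefore every nonzero $\db\in\C$ satisfies
\[
\max_{\ub\in\mathcal U}\sum_iw_iu_ib_i(\db)-\ip{\hb}{\db}>\frac\eps8\|\db\|_* .
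\]
If $\C\neq\{0\}$, apply Lemma~\ref{lem:comp} to the unit vectors of $\C$, with $\omega_j=1$, $\phi=(\eps/8)\|\cdot\|_*$, and $-\hb$ in place of $\hb$. Except with probability $2(2n+2+m)e^{-T}\le\beta$, we obtain
\begin{equation}
\label{eq:cone}
\sqrt m\,\|\Phib\db\|_2\ge\frac\eps8\|\db\|_*\qquad\text{for all }\db\in\C .
\end{equation}
The error $\db=\xb^*-\xb$ lies in $\C$ by convexity, and $\|\Phib\db\|_2\le2\sigma$. Thus $\|\db\|_*\le16\sqrt m\,\sigma/\eps$. The two bounds follow by choosing $d_j'=\sqrt{\delta_j}\operatorname{sign}d_j$ and $\db'=\sqrt g\,\db/\|\db\|_2$ in the definition of the norm.

\emph{Part (b).} We rule out all dual certificates at once. Put $\zb=\zb^1$ and
\[
\omega_i=(1+\eta)^2\sqrt{\ell_i},\qquad\mathcal Z=\{\db\in\C:b_i(\db)\le\omega_i\ \forall i\},\qquad A(\ub)=\sum_j\delta_ja_j(\ub).
\]
The set $\mathcal Z$ is compact, since $\sum_ib_i(\db)^2=\|\db\|_2^2$. Here $\ell_i\ge1$ and $m_0\ge m\ge g_0$. So, by Lemma~\ref{lem:test}(i) and (iii), $\zb\in\mathcal Z$ except with probability $(m+1)e^{-T}$.

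Call a nonempty set of the form $\{j:v_{ij}>c\}$, $c\ge0$, a \emph{level set}. There are at most $n^2$ level sets, hence at most $n^{2l}$ unions of $l$ of them. Put $\xi_j=h_jz_j-(1-\eta)\delta_j$ and apply Lemma~\ref{lem:test}(ii) with $y=lT$. Except with probability $\sum_{l\ge1}(n^2e^{-T})^l\le2n^2e^{-T}$,
\begin{equation}
\label{eq:level}
\sum_{j\in\J}\xi_j\ge-\frac{64KT}{\eta}\,l\qquad\text{for all $l\ge0$ and all unions $\J$ of $l$ level sets.}
\end{equation}
Assume \eqref{eq:w}, \eqref{eq:level} and $\zb\in\mathcal Z$, and take any $\ub\ne0$. By the Cauchy--Schwarz inequality, for all $\ub'\in\RR^m$,
\begin{equation}
\label{eq:cs}
\sum_i\ell_i|u_iu_i'|=\sum_j\delta_j\sum_iv_{ij}|u_iu_i'|\le A(\ub)\max_ja_j(\ub').
\end{equation}
Group the identical rows of the profile. A group $G$ has at least $q$ rows, with common entries $v_{Gj}$. Let $\tau_G$ be the Euclidean norm of $\ub$ on $G$. In \eqref{eq:cs}, take $u_i'=\sqrt{|G|}\,u_i/\tau_G$ for $i\in G$, or zero if $\tau_G=0$. Then $a_j(\ub')\le1$, and so
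\begin{equation}
\label{eq:tau}
0<\sqrt q\sum_G\tau_G\le A(\ub).
\end{equation}

Next we write the vector $(a_j(\ub))_j$ as a positive mixture of indicators of unions of level sets, using the max-stability of the Fr\'echet law. Let $E_G$ be independent standard exponential variables, independent of everything else, and put
\[
R_j=\max_G\ \tau_G\sqrt{v_{Gj}/E_G}.
\]
Then $\PP[R_j\le t]=\exp(-a_j(\ub)^2/t^2)$. As $\Ed E_G^{-1/2}=\sqrt\pi$, it follows that $\Ed R_j=\sqrt\pi\,a_j(\ub)$. For $t>0$, the set $\{j:R_j>t\}$ is a union of level sets, at most one for each group with $\tau_G/\sqrt{gE_G}>t$. Integrating \eqref{eq:level} over $t$,
\[
\sum_j\xi_jR_j=\int_0^\infty\sum_{j:R_j>t}\xi_j\,dt\ge-\frac{64KT}{\eta}\sum_G\frac{\tau_G}{\sqrt{gE_G}} .
\]
We average over the $E_G$, and use \eqref{eq:tau} and $\sqrt{gq}\ge g_0$. This gives $\sum_j\xi_ja_j(\ub)\ge-\eta A(\ub)$, that is,
\[
\sum_jh_jz_ja_j(\ub)\ge(1-2\eta)A(\ub).
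\]
Also, $\sqrt{\ell_i}\le\ell_i/\sqrt{1+\eps}$. So \eqref{eq:cs} with $\ub'=\wb$ gives
\[
\Bigl|\sum_i\omega_iw_iu_i\Bigr|\le\frac{(1+\eta)^{5/2}}{\sqrt{1+\eps}}\,A(\ub)<(1-2\eta)A(\ub).
\]
The last step holds because $\frac52\log(1+\eta)-\log(1-2\eta)<5\eta<\eps/3\le\frac12\log(1+\eps)$. We have shown that
\[
\min_{\|\ub\|_2=1}\ \max_{\db\in\mathcal Z}\ \sum_jh_jd_ja_j(\ub)+\sum_i\omega_iw_iu_i>0 .
\]

Apply Lemma~\ref{lem:comp} to $\Phib^T$ with $\phi=0$. Note also that $\PP[\bm\theta=0]\le\PP[F(\zb)\ge0]\le e^{-T}$. The total exceptional probability is at most
\[
\bigl(2(2n+2+m+1+2n^2)+1\bigr)e^{-T}\le\beta .
\]
Outside this event, $\bm\theta\ne0$, and for every $\ub\ne0$ there is $\db\in\C$ with $\ip{\ub}{\Phib\db}>0$. Suppose that $\xb$ solved \eqref{eq:bp} with $\sigma=0$. By linear programming duality, some $\Phib^T\ub$ would be a subgradient of the objective at $\xb$, and $\ub\ne0$ because $\bm\theta\ne0$. Then $\ip{\ub}{\Phib\db}\le F(\db)\le0$ for all $\db\in\C$, a contradiction.
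\end{proof}

\subsection{Which sampling sets work in every basis}

Here the weights may be chosen freely, but without knowledge of the basis or the signal. ``In every basis'' means that the stated probability holds for each fixed $\Ub$.

\begin{theorem}
\label{thm:hall}
Let the prior be flat, and let the sampling set have Hall ratio $\alpha$.
\begin{enumerate}
\item[(a)] Suppose that $\psi\le(1-\eps)\alpha$ and that every sampling node occurs at least $g_0$ times, or more generally that
\begin{equation}
\label{eq:robust}
\sum_i\min\Bigl\{\frac{1-\eps}{\psi},\ \frac{|\Ncb_{r_i}\cap\J|}{g_0}\Bigr\}\ge|\J|\qquad\text{for all }\J\subseteq\V .
\end{equation}
Then a maximum flow computation gives a profile for which the conclusion of Theorem~\ref{thm:main}(a) holds in every basis.
\item[(b)] Suppose that $\psi\ge(1+\eps)\alpha$ and $\min_jg_j\ge g_0$. For every local matrix $\Phib$, deterministic or random and independent of the signal, there is a basis in which noiseless $\ell_1$ minimization fails with probability at least $1-\beta$.
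\end{enumerate}
\end{theorem}

For a dominating sampling set whose nodes each occur at least $g_0$ times, both parts apply, and the threshold is $\psi=\alpha$.

\begin{proof}
(a) Put $L=(1-\eps)/\psi$. Join a source to each node $j$ with capacity $1$, each $j\in\Ncb_{r_i}$ to measurement $i$ with capacity $1/g_0$, and each measurement to a sink with capacity $L$. Flows of value $n$ are exactly the profiles with $g\ge g_0$ and all loads at most $1-\eps$. The cheapest cut that leaves the set of nodes $\J$ on the side of the source has capacity $n-|\J|$ plus the left side of \eqref{eq:robust}. So such a flow exists if and only if \eqref{eq:robust} holds.

Under the first hypothesis, make the middle capacities infinite. The cuts then have capacity at least $\min_\J(n-|\J|+L|\Gamma(\J)|)\ge n$, so there is a flow of value $n$. Averaging it over the copies of each sampling node gives $v_{ij}\le1/g_0$ and preserves the other constraints.

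(b) Let $\J$ attain the Hall ratio and put $m'=|\Gamma(\J)|$. Then
\begin{equation}
\label{eq:rank}
\operatorname{rank}\Phib_{|\J}\le m',\qquad g_0\le m'\le\psi|\J|/(1+\eps).
\end{equation}
Let $\Ub$ act as a Haar-distributed orthogonal matrix $\Qb$ on the coordinates in $\J$, and as the identity on the others. The kernel of $\Phib_{|\J}\Qb$ contains a uniformly distributed subspace of $\RR^{\J}$ of codimension $m'$, independent of $\bm\theta$. This subspace has the law of the kernel of a dense Gaussian $m'\times|\J|$ matrix. Such a matrix has a profile with $g=q=m'$ and loads $\psi|\J|/m'\ge1+\eps$.

By Theorem~\ref{thm:main}(b), with probability at least $1-\beta$ the subspace contains a direction that strictly decreases the $\ell_1$ norm of the coefficients indexed by $\J$. Extending this direction by zeros shows that $\xb$ is not a minimizer. The probability is an average over $\Qb$, so it is at least $1-\beta$ for some fixed $\Qb$.
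\end{proof}

\subsection{Number of measurements}

For a flat prior, let $m^*$ be the least $m$ for which some random sampling set and local matrix, independent of the signal, give exact $\ell_1$ recovery with probability at least $1-\beta$ in every basis.

\begin{theorem}
\label{thm:count}
For every graph, basis and prior, the design of Section~\ref{sec:design} has
\[
m\le\frac{m_0}{1-\eps}+(g_0+1)|\D|,
\]
and Theorem~\ref{thm:main}(a) applies to it whenever $m\le n$. If the prior is flat, $\beta<1/2$ and $n\psi\ge2(g_0+1)$, then
\[
\max\Bigl\{\frac{n\psi}{1+\eps},\ \gamma-\frac1\rho\Bigr\}\le m^*\le\frac{n\psi}{1-\eps}+(g_0+1)\gamma .
\]
\end{theorem}
\begin{proof}
The design has $g\ge g_0$ and loads $\delta(\V_r)/m_r\le1-\eps$. Summing $m_r$ gives the first bound. This also proves the upper bound on $m^*$, since one may read all the nodes if the design has $m>n$.

If $m\le n\psi/(1+\eps)$, then \eqref{eq:rank} holds with $\J=\V$ and $m'=\lfloor n\psi/(1+\eps)\rfloor$. The argument that follows \eqref{eq:rank} gives a basis with success probability at most $\beta<1-\beta$. Finally, take $\Ub=\Ib$. Any $m$ neighborhoods leave at least $\gamma-m$ nodes uncovered, and the decoder returns zero at those nodes. The success probability is thus at most $e^{-\rho(\gamma-m)}$, which is below $1/2$ if $m<\gamma-1/\rho$.
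\end{proof}

\subsection{Discussion}
The demand takes the place of the coherence. In the proof of Theorem~\ref{thm:main}(a), the basis enters only through a weighted trace and a spectral norm. For a flat prior, both are invariant under rotations. This is why localized eigenvectors are harmless even though they destroy the RIP. The price is that the signal must be typical. For $\Ub=\Ib$ and any set with $|\Gamma(\J)|<|\J|$, no decoder recovers all the signals supported on $\J$.

The same argument covers other models. Let $\C$ be any fixed closed convex cone, let $\zb^0$ be the Euclidean projection of $\hb$ onto $\C$, and put $\delta_j=\Ed(z^0_j)^2$. These demands sum to the statistical dimension of $\C$ \cite{ALMT}. The function $b_i(\zb^0)$ is $g^{-1/2}$-Lipschitz in $\hb$. If $\ell_i\le1-\eps$, Gaussian concentration gives $\PP[b_i(\zb^0)>1-\eps/4]\le e^{-\eps^2g/32}$. Since $\ip{\hb-\zb^0}{\db}\le0$ on $\C$, the proof of \eqref{eq:cone} goes through with $\kappa=1$ in \eqref{eq:g0}. For a known support of size $k$, the cone is a subspace, and the demands are the leverage scores used in \cite{puy}, which sum to $k$.

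For a flat prior and $m$ comparable to $n\psi$, the first error bound in Theorem~\ref{thm:main}(a) gives a mean absolute error per node of order $\sigma/(\eps\sqrt n)$. This is what the usual dense bound $\|\xb^*-\xb\|_2\lesssim\sigma/\eps$ would give. Our $\ell_2$ bound is weaker than the dense one by the factor $\sqrt{m/g}$. We also do not determine the threshold of a fixed profile that has loads on both sides of one, nor that of a sampling set which satisfies the Hall condition but not \eqref{eq:robust}.

\section{Examples}
\label{sec:examples}
The prior is flat and the basis is arbitrary, unless stated otherwise.

\subsection{Regular graphs}
Consider an undirected graph with $|\Ncb_r|=d$ for all $r$. Choose $m$ distinct sampling nodes uniformly at random and use the standard profile. Each $g_j$ is hypergeometric with mean $md/n$. If $md/n\ge2g_0$, the Chernoff bound for sampling without replacement \cite{hoeffding} shows that all $g_j$ are within a factor $1\pm\eps/4$ of this mean, except with probability $\beta$. All loads then lie between $n\psi/(m(1+\eps/4))$ and $n\psi/(m(1-\eps/4))$. By Theorem~\ref{thm:main}, with probability at least $1-2\beta$:
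\begin{itemize}
\item recovery succeeds if $n\psi\le(1-2\eps)m$ and $d\ge2g_0/\psi=2^{18}\eps^{-2}T/\rho$;
\item recovery fails if $n\psi\ge(1+2\eps)m$ and $md/n\ge2g_0^2$.
\end{itemize}
For fixed $\rho$, the measurements of \cite{VFM} therefore reach the Donoho--Tanner curve on every regular graph with $d/\log n\to\infty$. The bound of \cite{VFM} would require $m>n$ in this regime.

\subsection{Multiple hops}
Suppose that every $p$-hop neighborhood of an undirected graph has at least $B$ nodes. A maximal set of nodes at pairwise distance greater than $2p$ has at most $n/B$ elements and is dominating for $2p$ hops. If $B\ge(g_0+1)/(\eps\psi)$, Theorem~\ref{thm:count} gives recovery from $((1-\eps)^{-1}+\eps)\,n\psi$ measurements over $2p$ hops. It is thus enough that every $p$-hop neighborhood has of order $\eps^{-3}T/\rho$ nodes.

\subsection{Disjoint cliques}
Let the graph consist of $n/d$ cliques of size $d$, each with fewer than $d$ measurements, and let $\Ub=\Ib$. For fixed $\rho$ and $d\le\log n/(2\log(1/\rho))$, some clique lies entirely in the support with probability $1-(1-\rho^d)^{n/d}\to1$. The objective is then locally linear along a direction in the kernel, so $\xb$ is not the unique minimizer. Hence the factor $\log n$ in $g_0$ is necessary, in agreement with the finite-size effect found in \cite{MD}.

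If the cliques have different sizes, the Hall ratio is the smallest number of measurements per node in a clique. A selection rule that equalizes the multiplicities $g_j$, as the RIP condition of \cite{VFM} suggests, gives every clique the same number of measurements. Theorem~\ref{thm:hall} shows that, once the multiplicities exceed $g_0$, the numbers should instead be proportional to the sizes.

\section{Conclusions}
\label{sec:concl}
For signals with independent random support and signs, the performance of randomized local aggregations is governed by the loads of the measurements. With equal loads and polylogarithmic multiplicity, the phase transition is that of dense Gaussian sampling, on any graph and in any real orthonormal basis. For a flat prior and sufficiently repeated sampling nodes, the choice of a sampling set for all bases reduces to a matching problem. On every graph, locality adds at most polylogarithmically many measurements per dominating node to a count arbitrarily close to the dense one.

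\end{document}
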